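# A Simpler Proof of the Square Root of $n$ Rule for Almost Fair Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A router buffer keeps a link busy while TCP flows back off, so the size it needs depends on how far the number of in-flight packets can fall. Spang, Arslan, and McKeown showed that after a loss, $n$ $\Delta$-almost fair TCP Reno flows keep at least $\mathrm{BDP}+B-\Delta\mathrm{BDP}/\sqrt n$ packets in flight, provided that at most $n^2/(\Delta\mathrm{BDP})+\sqrt n$ of them decrease their windows. Here $B$ is the buffer size and $\mathrm{BDP}$ is the bandwidth-delay product. We give a simpler proof in the same round-trip model and with the same constants. The earlier proof calculates the effect of halving windows and then estimates the result. Ours never asks how far a window is cut. It needs only that windows stay between one packet and $\Delta\mathrm{BDP}/n$, and that flows which do not decrease gain a packet. It therefore also covers repeated halvings and resets to a single packet, and in this generality the bound can hold with equality.

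## 1 Introduction

When a router's buffer overflows, some of the flows crossing it reduce their windows and the queue begins to drain. If it drains completely, link capacity is wasted. A buffer should be large enough to ride out this dip, since anything beyond that adds delay and cost.

For a link shared by $n$ flows, there are two well-known ways to bound the dip.

**Approach 1: Treat windows as random.** Appenzeller, Keslassy, and McKeown [2] modeled TCP Reno windows as independent random variables, and found that a buffer of about $\mathrm{BDP}/\sqrt n$ keeps the link highly utilized.

**Approach 2: Count the flows that back off.** Spang, Arslan, and McKeown [1] replaced independence with limits on the size of each window and on the number of flows that decrease. Their main result [1, Theorem 5] is a deterministic lower bound on the aggregate window after a loss.

This note simplifies the proof of that result. The original is already short, and it is the simplest earlier proof we know. We keep its division of flows into those that decrease and those that do not, and we remove its analysis of the decrease. The observation is that *the theorem's allowance is large enough to write off the entire old window of every flow that backs off*. What remains is a count of packets.

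Section 2 sets out the model. Section 3 proves the theorem and derives its consequences for buffer size. Section 4 shows that each hypothesis is needed, including two that [1] uses in its proof but leaves out of its theorem statement. We review related work in Section 5 and conclude in Section 6.

**Contributions:**

1. A proof of [1, Theorem 5] that does not use the multiplicative decrease rule, and so applies to a wider class of flows (Table 1).
2. For flows that decrease only on a loss, an extension in which the limit on decreasing flows is imposed on each round trip separately.
3. An example showing that our version of the bound is attained, and that none of its hypotheses can be dropped.

| | Proof in [1] | This proof |
|---|---|---|
| A flow that decreases | halves exactly once | decreases by any amount, any number of times |
| A flow that does not | gains one packet | gains at least one packet |
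| Smallest window | two packets | one packet |
| Largest window | $\Delta\mathrm{BDP}/n$ | $\Delta\mathrm{BDP}/n$ |

*Table 1. What each proof uses about individual flows. Both start from a loss, allow the same number of decreasing flows, and reach the same bound.*

## 2 Technical Preliminaries

We use the model of [1]. There are $n$ flows with a common round-trip time (RTT), sharing a link with bandwidth-delay product $\mathrm{BDP}$ and a buffer of $B\ge0$ packets. As in the window calculations of [1, Appendices A and C], windows change once per RTT, so we count time in RTTs.

**Definition.** The *window* $w_i(t)$ is the number of packets that flow $i$ has in flight at time $t$. The *aggregate window* is $W(t)=\sum_{i=1}^n w_i(t)$. Flow $i$ *decreases between $s$ and $t$* if $w_i(u+1)<w_i(u)$ for some $s\le u<t$.

**Definition** ([1]). For $\Delta\ge1$, flow $i$ is *$\Delta$-almost fair* if $\Delta^{-1}\mathrm{BDP}/n\le w_i(t)\le\Delta\mathrm{BDP}/n$ at all times.

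The path and the buffer together hold $\mathrm{BDP}+B$ packets, and losses occur when both are full.

**Assumption 1 (Loss).** There is a loss at time $t$ if and only if $W(t)\ge\mathrm{BDP}+B$.

In each RTT, a TCP Reno flow either halves its window in response to a loss or adds one packet to it. Our proof needs only the second half of this rule.

**Assumption 2 (Growth).** If $s<t$ and flow $i$ does not decrease between $s$ and $t$, then $w_i(t)\ge w_i(s)+1$.

## 3 Sizing buffers for multiple flows

### 3.1 Why the aggregate window stays high

Suppose that $k$ flows back off after a loss. Write off everything they had in flight, which costs at most $k$ times the largest window. Each of the $n$ flows still supplies one packet that we have not counted: a flow that grew has its new packet, and a flow that backed off has at least one packet left. This count proves the theorem.

**Theorem 1.** *Consider $n$ flows satisfying Assumptions 1 and 2, with $1\le w_i(t)\le\Delta\mathrm{BDP}/n$ at all times. Let there be a loss at time $t_1$, and let $t_2\ge t_1$. If at most $\frac{n^2}{\Delta\mathrm{BDP}}+\sqrt n$ flows decrease between $t_1$ and $t_2$, then for all $t_1\le t\le t_2$,*

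$$W(t)\ \ge\ \mathrm{BDP}+B-\frac{\Delta\mathrm{BDP}}{\sqrt n}.\tag{1}$$

*Proof.* The case $t=t_1$ is Assumption 1, so let $t>t_1$ and write $M=\Delta\mathrm{BDP}/n$. A flow that has not decreased between $t_1$ and $t$ has $w_i(t)\ge w_i(t_1)+1$. Each of the $k$ other flows has $w_i(t)\ge1\ge w_i(t_1)+1-M$. Adding over all flows,

$$W(t)\ \ge\ W(t_1)+n-kM.\tag{2}$$

This gives (1), since $W(t_1)\ge\mathrm{BDP}+B$ and the limit on $k$ says that $kM\le n+\Delta\mathrm{BDP}/\sqrt n$. ∎

Theorem 5 of [1] is the special case of $\Delta$-almost fair Reno flows with $w_i(t)\ge2$. The loss at $t_1$ is not an extra restriction. That theorem is introduced as a bound on the window after a loss, and the last line of its proof uses $W(t_1)\ge\mathrm{BDP}+B$. Section 3.2 treats arbitrary starting times.

Inequality (2) also appears in [1, Appendix A], and the simplification lies in how it is reached. That proof writes an exact formula for the aggregate window after the halvings. It bounds the halved windows by their maximum, applies fairness, and collects terms to get $W(t)\ge W(t_1)+n-k(1+M/2)$. It then uses the two-packet minimum to round $1+M/2$ up to $M$. That last step discards what was gained by knowing that windows halve. We obtain (2) directly, without the formula, the intermediate bound, or the rounding.

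This also removes a restriction. The theorem limits how many flows decrease, but not how often each one does. The exact formula in [1] describes a single halving per flow, whereas our count is the same for any number.

### 3.2 Starting at an arbitrary time

If there is no loss at $t_1$, the aggregate window may already be too low for (1) to hold. For Reno, this is the only thing that can go wrong.

**Theorem 2.** *Consider $n$ flows satisfying Assumptions 1 and 2, with $1\le w_i(t)\le\Delta\mathrm{BDP}/n$ at all times. Suppose that a flow decreases between $t$ and $t+1$ only if there is a loss at $t$. Fix any $t_1\le t_2$, and suppose that at most $\frac{n^2}{\Delta\mathrm{BDP}}+\sqrt n$ flows decrease in each RTT between $t_1$ and $t_2$. Then (1) holds for all $t_1\le t\le t_2$ if and only if it holds at $t_1$.*

*Proof.* See Appendix A. ∎

A limit on the whole interval implies the same limit on each RTT. So Theorems 1 and 2 cover every choice of $t_1$ for which the conclusion of [1, Theorem 5] is true. The per-RTT condition is also better suited to long intervals, over which we expect every flow to decrease eventually.

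### 3.3 Buffer size and link utilization

In the standard queue model, the link is always busy when $W(t)>\mathrm{BDP}$. Otherwise it carries $W(t)$ packets per RTT, out of a possible $\mathrm{BDP}$. Its utilization is therefore $\mu(t)=\min(W(t)/\mathrm{BDP},1)$. Dividing (1) by $\mathrm{BDP}$ gives the following, which contains Theorems 6 and 7 of [1].

**Corollary 3.** *In this queue model, under the hypotheses of Theorem 1, for all $t_1\le t\le t_2$,*

$$\mu(t)\ \ge\ \min\left(1,\ 1+\frac{B}{\mathrm{BDP}}-\frac{\Delta}{\sqrt n}\right).$$

*In particular, $\mu(t)=1$ if $B\ge\Delta\mathrm{BDP}/\sqrt n$, and $\mu(t)\ge1-\Delta/\sqrt n$ for every $B\ge0$.*

## 4 Settings Where the Bound Does Not Hold

Throughout this section, take $n=400$, $\mathrm{BDP}=2000$, $B=300$, and $\Delta=2$. Windows are then capped at 10 packets, losses occur at $W\ge2300$, up to $40+20=60$ flows may decrease, and (1) reads $W(t)\ge2100$.

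### 4.1 The bound fails if any hypothesis is removed

At time $t_1$, let 60 large flows have window 10 and 340 small flows have window 5, so that $W(t_1)=2300$. One RTT later, at $t_2$, the large flows have fallen to 1 and the small flows have grown to 6. All hypotheses of Theorem 1 hold, and $W(t_2)=60+2040=2100$. So the bound is attained. This example uses resets to one packet, and we make no tightness claim for flows that only halve.

Each row of Table 2 changes the example so that exactly one hypothesis fails. In each case the conclusion fails too.

| Hypothesis removed | Change to the example | $W(t_2)$ |
|---|---|---|
| Loss at $t_1$ | one small flow goes $4\to5$ | 2099 |
| Growth | one small flow goes $5\to5$ | 2099 |
| $w_i\ge1$ | one large flow goes $10\to0$ | 2099 |
| $w_i\le\Delta\mathrm{BDP}/n$ | one large flow goes $11\to1$, one small flow goes $4\to5$ | 2099 |
| At most 60 decrease | one small flow goes $5\to1$ | 2095 |

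*Table 2. The proof of Theorem 1 uses five facts, and none can be omitted.*

### 4.2 The implicit hypotheses are needed even for Reno

**The starting time matters.** Let 400 Reno flows move in lockstep through the windows $3,4,5,6,3,\dots$. They are 2-almost fair, and they see a loss exactly when their windows reach 6. While the windows go from 4 to 5, no flow decreases, yet $W\le2000$. So [1, Theorem 5] cannot be read as applying to every $t_1$ without a condition on $W(t_1)$.

**Growth matters.** Start again from 60 large and 340 small flows, and look inside a single RTT. If the large flows halve before any small flow has grown, then $W$ briefly equals 2000. So the bound does not hold under arbitrary timing within an RTT.

The proof in [1] excludes this timing through its first equation, which credits one packet to every flow that has not decreased. Our proof compares only the times $t_1$ and $t$, so it is valid at any instant at which that credit is valid. The bound also holds between RTTs if windows are interpolated linearly, since $W$ then lies between two values that satisfy (1).

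## 5 Related Work

The rule that one Reno flow needs a BDP of buffering is usually credited to Jacobson and to Villamizar and Song [3]. The square root of $n$ rule originates in [2]. Dhamdhere, Jiang, and Dovrolis [4] sized buffers according to the fraction of flows that see a loss in a congestion event, and [1] identifies their analysis as similar in style to its own. Lautenschlaeger and Francini [5] discuss how the dip in the queue reflects the share of each flow that backs off, and propose a drop policy that limits synchronization.

The closest work is [1]. The model, almost fairness, the bound (1), the division of flows into two groups, and inequality (2) all come from there. What we add is the direct count leading to (2), the weaker hypotheses it permits, Theorem 2, and the examples of Section 4.

## 6 Conclusion

The square root of $n$ rule for almost fair flows does not depend on how Reno cuts its window. If $k$ flows back off after a loss, the count in Theorem 1 writes off at most $k\Delta\mathrm{BDP}/n$ packets and recovers $n$. This also explains the two terms in the limit on $k$. The first $n^2/(\Delta\mathrm{BDP})$ flows are paid for by the $n$ recovered packets, and the remaining $\sqrt n$ are paid for by the buffer.

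As in [1], the limit on the number of decreasing flows is a hypothesis. Explaining when real drop-tail queues satisfy it is a separate problem, which we have not addressed.

## A Proof of Theorem 2

*Proof.* If (1) holds throughout the interval, then it holds at $t_1$. For the converse we use induction. Suppose (1) holds at a time $t$ with $t_1\le t<t_2$. If there is a loss at $t$, then Theorem 1, applied to the times $t$ and $t+1$, gives (1) at $t+1$. If there is no loss at $t$, then no flow decreases, so $W(t+1)\ge W(t)$ and (1) again holds at $t+1$. ∎
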